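\documentclass[preprint,1p,12pt]{elsarticle}
\usepackage{amssymb,amsmath}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lfp}{\operatorname{lfp}}
\newcommand{\pre}{\trianglelefteq}
\newcommand{\sq}{\sqsubseteq}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{Existence of stable models without continuity in extended multi-adjoint logic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which operators guarantee that finite constraint-free extended multi-adjoint logic programs have stable models. On any complete lattice, a family of operators closed under composition and least fixed points gives this guarantee if and only if each of its unary order-reversing members has a fixed point. On a finite lattice no closure is needed. For a finite family, either stable models always exist and can be found in polynomial time, or their existence is NP-complete; we also determine when constraints can be eliminated one at a time. On the unit interval we prove a fixed point theorem for discontinuous systems, under two conditions on a signed graph of truth thresholds. For programs whose positive recursion is conjunctive, it contains both the continuity criterion and the odd-cycle criterion. For these programs, it also yields a complete description of the operators that can be added to the standard negation and a continuous Archimedean t-norm without losing the existence of stable models.
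\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Multi-adjoint logic programming~\cite{MOV} allows a program to take truth values in a lattice and to combine several implications and aggregators. Cornejo, Lobo and Medina added a negation to this framework~\cite{CLM18} and then introduced extended multi-adjoint logic programs~\cite{CLM20}. These programs may contain constraints, and the body of a rule may be any operator that preserves the order in some arguments and reverses it in the others. The meaning of a program is its set of stable models, so the first thing one needs to know is whether this set is empty. In~\cite{CLM20}, extended programs are translated into normal ones so that an existence theorem for continuous operators can be used. The translation of constraints creates discontinuities, and the paper closes by asking for existence conditions that do not depend on continuity.

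The established existence criteria are of two kinds. The first is topological. Madrid and Ojeda-Aciego~\cite{MO} obtained stable models of normal residuated programs on $[0,1]$ with continuous connectives, and~\cite{CLM18,CLM20} follow this approach. For general aggregators it requires a restriction on positive recursion (see Example~\ref{ex:saturation}). The second is combinatorial. A finite classical program has a stable model if no cycle of its dependency graph passes through an odd number of negations~\cite{Dung,Fages,PY,Trinh}, and Richard~\cite{Richard} proved the corresponding fixed point theorem on products of finite chains. Neither criterion applies to a fuzzy program in which a discontinuous operator lies on an odd cycle.

Other tools leave the question open. Approximation fixpoint theory~\cite{DMT}, recently applied to these programs in~\cite{KHS,KSHS}, provides partial stable models, which need not be total. There are fixed point theorems for discontinuous maps of a chain~\cite{MP}, for maps of a polytope that locally preserve directions~\cite{HLTY}, and for maps that preserve a suitable system of relations~\cite{KP}. They give sufficient conditions on a map, and do not say which operators may be combined freely in rules.

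This paper answers the question in three settings. Programs are finite and constraint-free, and the truth constants and lattice operations are always available.
\begin{enumerate}
\item On an arbitrary complete lattice, let a family of operators be closed under composition and least fixed points. Then all programs over it have stable models if and only if the one-rule programs $p\leftarrow g(p)$, with $g$ order-reversing, do (Theorem~\ref{th:closed}).
\item On a finite lattice, a finite family guarantees stable models if and only if a signed graph on the covering pairs of the lattice has no odd closed walk. This gives a dichotomy between polynomial time and NP-completeness (Theorem~\ref{th:finite}). The same graph tells when constraints can be eliminated one at a time within the family (Theorem~\ref{th:constraints}).
\item On $[0,1]$, the topological and combinatorial criteria are instances of one theorem, which concerns dependencies between the statements ``$p>c$'' and ``$p\geq c$''. For programs with conjunctive recursion, a stable model exists if this graph has no odd closed walk and satisfies a second parity condition, which cannot be omitted (Theorem~\ref{th:interval}). For families containing the standard negation and a continuous Archimedean t-norm, we deduce an explicit necessary and sufficient condition for all such programs to have stable models (Theorem~\ref{th:arch}).
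\end{enumerate}

Section~\ref{sec:prelim} recalls the framework. Sections~\ref{sec:complete}, \ref{sec:finite} and~\ref{sec:interval} treat complete lattices, finite lattices and the unit interval. Section~\ref{sec:arch} contains the classification for Archimedean t-norms, and Section~\ref{sec:conclusion} lists what remains open.

\section{Extended multi-adjoint logic programming}\label{sec:prelim}

Let $(L,\leq)$ be a complete lattice with bounds $\bot$ and $\top$. An order-preserving self-map $h$ of a complete lattice has a least fixed point $\lfp h$, which is also the least $x$ with $h(x)\leq x$~\cite{Tarski}.

\begin{definition}
An \emph{extended aggregator}, or simply an \emph{operator}, is a map $f\colon L^k\to L$ with a sign assigned to each argument place, such that $f$ preserves the order in the positive places and reverses it in the negative ones. A \emph{section} of $f$ is a unary map obtained by fixing all arguments but one. It has the sign of the remaining place.
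\end{definition}

By the adjoint property, an interpretation $I$ satisfies a weighted rule $\langle p\leftarrow_i \mathcal B;\vartheta\rangle$ if and only if $\vartheta\mathbin{\&_i} \hat I(\mathcal B)\leq I(p)$. The left-hand side is again an extended aggregator. We therefore include the weight in the operator and write rules as
\[
p\leftarrow f(p_1,\dots,p_m;p_{m+1},\dots,p_k),
\]
where $p_1,\dots,p_k$ are distinct atoms and the positive places precede the semicolon. A \emph{constraint} has an element $c\in L$ as its head, and discards the stable models in which the value of its body is not below $c$. By a \emph{program} we mean a finite set of rules without constraints.

Let $\P$ be a program with atoms $1,\dots,n$. For $z,y\in L^n$, let $T(z,y)_p$ be the supremum of the values $f(z_{p_1},\dots,z_{p_m};y_{p_{m+1}},\dots,y_{p_k})$ over the rules with head $p$. The least model of the reduct of $\P$ with respect to $y$ is
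\[
G(y)=\lfp T(\cdot,y),
\]
and $G\colon L^n\to L^n$ reverses the order.

\begin{definition}[\cite{CLM20}]
A \emph{stable model} of $\P$ is an $M\in L^n$ with $G(M)=M$.
\end{definition}

Every stable model solves $T(M,M)=M$. The \emph{positive dependency graph} has an arc from each atom in a positive place of a rule to the head of that rule. If this graph is acyclic, then $T(\cdot,M)$ has only one fixed point, and so every solution of $T(M,M)=M$ is stable.

Every \emph{family} $\F$ of operators is assumed to contain the constants, the identity, $\wedge$ and $\vee$. A program is \emph{over} $\F$ if the operators of its rules belong to $\F$. In a term built from $\F$, the sign of an occurrence of a variable is the product of the signs of the places above it. In a signed graph, the sign of a walk is the product of the signs of its arcs, and a closed walk is \emph{odd} if it is negative.

\begin{example}\label{ex:saturation}
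On $[0,1]$, consider the rules $q\leftarrow p$ and $p\leftarrow\min\{1,p+1-q\}$. The least model of the reduct is $(1,1)$ if $y_q<1$, and $(0,0)$ if $y_q=1$. Hence there is no stable model, although the operators are continuous. This is the saturation effect of the \L ukasiewicz sum, familiar from fuzzy answer set programming~\cite{Blondeel}. It shows that the continuity theorems stated in~\cite[Sections~2 and~5]{CLM20} need a further hypothesis. Theorem~\ref{th:interval} supplies one on $[0,1]$. \qed
\end{example}

\section{Stable models on complete lattices}\label{sec:complete}

The simplest program without stable models is $p\leftarrow g(p)$, where $g$ reverses the order and has no fixed point. We will see that such a map can be extracted from every program without stable models, using composition and least fixed points.

\begin{definition}
A family $\F$ is \emph{closed} if the following conditions hold.
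\begin{enumerate}
\item If signs are assigned to finitely many variables, then $\F$ contains the operator defined by any term over $\F$ in which these variables occur only with their assigned signs.
\item If $f\in\F$ has a positive first place, then $\F$ contains the operator $x\mapsto\lfp f(\cdot,x)$, with the signs inherited from $f$.
\end{enumerate}
\end{definition}

Simultaneous least fixed points can be computed one variable at a time, by Beki\'c's principle~\cite{AN}. A closed family is therefore closed under them too. In particular, it contains the components of $G$ for every program over it.

We use some notions of approximation fixpoint theory~\cite{DMT}. Order $L^n\times L^n$ by \emph{precision}: $(a,b)\pre(a',b')$ if $a\leq a'$ and $b'\leq b$. This is a complete lattice, whose meet we denote by $\sqcap$. The map $\sigma(a,b)=(b,a)$ reverses $\pre$, and the map $H(a,b)=(G(b),G(a))$ preserves it. A pair $z$ is \emph{consistent} if $z\pre\sigma z$, and \emph{reliable} if $z\pre H(z)$.

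Suprema of reliable pairs are reliable, and suprema of chains of consistent pairs are consistent. If $z$ is consistent and reliable, so is $H(z)$. A pair $(a,a)$ is reliable exactly when $a$ is a stable model.

\begin{lemma}\label{lem:kappa}
The greatest reliable pair below $(u,v)$ is
\[
\kappa(u,v)=\bigl(u\wedge G(v'),\,v'\bigr),\qquad\text{where } v'=\lfp\bigl(y\mapsto v\vee G(u\wedge G(y))\bigr).
\]
\end{lemma}
\begin{proof}
The displayed pair is reliable and lies below $(u,v)$. Let $(a,b)\pre(u,v)$ be reliable. Then $a\leq u\wedge G(b)$, so $v\vee G(u\wedge G(b))\leq v\vee G(a)\leq b$. Hence $v'\leq b$, and $a\leq u\wedge G(b)\leq u\wedge G(v')$. \qed
\end{proof}

The following construction is used in this section and the next. Let $o=(a,b)$ be a consistent fixed point of $H$ with $a\neq b$, and let $X=\{z\mid o\pre z\pre\sigma o\}$. Both $\sigma$ and $\kappa$ map $X$ into itself, and $\sigma o$ is a reliable element of $X\setminus\{o\}$. The \emph{support} of $z\in X$ is the set of those of its $2n$ coordinates in which it differs from $o$.

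Take a reliable $w\in X\setminus\{o\}$ and a coordinate $j$ in its support. Let $J$ be the interval of $L$ with endpoints $o_j$ and $w_j$. For $t\in J$, let $w[t]$ be $w$ with its $j$-th coordinate replaced by $t$, and put
\begin{equation}\label{eq:g}
e(t)=\kappa(w[t]),\qquad e'(t)=\kappa\bigl(w\sqcap\sigma e(t)\bigr),\qquad g(t)=e'(t)_j\in J.
\end{equation}
We extend $g$ to $L$ by first applying $t\mapsto(t\vee\min J)\wedge\max J$.

To find the sign of $t$ in $g$, let $s_i=1$ for the first $n$ coordinates and $s_i=-1$ for the others. In the formula for $\kappa(z)_i$, the variable $z_l$ occurs only with sign $s_is_l$. Since $\sigma$ exchanges the two halves, $t$ occurs in~\eqref{eq:g} only negatively in $g$.

\begin{theorem}\label{th:closed}
Let $\F$ be a closed family on a complete lattice. Every program over $\F$ has a stable model if and only if every unary order-reversing member of $\F$ has a fixed point.
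\end{theorem}
\begin{proof}
If the place of $g$ is negative, the stable models of $p\leftarrow g(p)$ are the fixed points of $g$. So the condition is necessary.

Assume that it holds, and consider a program over $\F$. The pair $(\bot,\top)$ is consistent and reliable. By Zorn's lemma there is a maximal consistent reliable pair $o=(a,b)$, and maximality gives $H(o)=o$. It suffices to show that $a=b$.

Suppose that $a\neq b$. Choose a reliable $w\in X\setminus\{o\}$ whose support is minimal under inclusion, and choose $j$ in that support. The reliable pair $e(o_j)$ has a smaller support, so $e(o_j)=o$.

The map $g$ of~\eqref{eq:g} belongs to $\F$, and so it has a fixed point $t\in J$. Since $e'(t)\pre w$ and $e'(t)_j=t$, we have $e'(t)\pre w[t]$. As $e'(t)$ is reliable, this gives $e'(t)\pre e(t)$. Therefore
\[
e'(t)\pre\sigma e(t)\pre\sigma e'(t),
\]
that is, $e'(t)$ is consistent. The maximality of $o$ forces $e'(t)=o$, and so $t=o_j$. But then $e(t)=o$ and $e'(t)=\kappa(w\sqcap\sigma o)=w\neq o$, a contradiction. \qed
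\end{proof}

The theorem needs neither distributivity nor an involutive negation. Closure under least fixed points cannot be omitted. Indeed, the continuous operators on $[0,1]$ are closed under composition and all the unary ones have fixed points, yet Example~\ref{ex:saturation} has no stable model.

\section{Stable models and constraints on finite lattices}\label{sec:finite}

In this section $L$ is finite. Least fixed points are then reached after a bounded number of iterations, so $G$ and the map $g$ of~\eqref{eq:g} are given by terms. This turns the previous argument into a test on the tables of the operators.

A \emph{cover} is a pair $\delta=(c,d)$ with $c<d$ and no element strictly between $c$ and $d$. The map $\rho_\delta(x)=(x\vee c)\wedge d$ takes only the values $c$ and $d$.

\begin{definition}
The \emph{cover graph} of $\F$ has the covers of $L$ as vertices. It has an arc of sign $s$ from $(a,b)$ to $\delta$ if $\rho_\delta h(a)\neq\rho_\delta h(b)$ for some section $h$ of sign $s$ of a member of $\F$.
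\end{definition}

\begin{lemma}\label{lem:walk}
There is a walk of sign $s$ from $(a,b)$ to $\delta$ if and only if $\rho_\delta h(a)\neq\rho_\delta h(b)$ for some term $h(x)$ over $\F$ in which $x$ occurs only with sign $s$. In that case $h$ can be chosen so that $x$ occurs once and $h=\rho_\delta h$.
\end{lemma}
\begin{proof}
Given a walk, compose its sections, following each one by the map $\rho$ of the cover that it reaches. For the converse we use induction on the term. If $h=x$, the identity gives an arc. Let $h=f(h_1,\dots,h_k)$. Change the arguments from $h_i(a)$ to $h_i(b)$ one after another, each along a maximal chain between these two comparable elements. At some step the value of $\rho_\delta f$ changes. This step is a cover $\delta'$ between $h_i(a)$ and $h_i(b)$ for some $i$, and it gives an arc from $\delta'$ to $\delta$ with the sign of the $i$-th place. The induction hypothesis applies to $h_i$ and $\delta'$. \qed
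\end{proof}

The next lemma plays the role of tie-breaking in classical programs~\cite{PY}.

\begin{lemma}\label{lem:algorithm}
Fix $L$ and a finite family $\F$. Let $(a,b)$ be a consistent reliable pair for a program over $\F$. If no cover inside any interval $[a_p,b_p]$ lies on an odd closed walk, then a stable model exists in $[a,b]$ and can be found in polynomial time.
\end{lemma}
\begin{proof}
Iterate $H$ from $(a,b)$ until a consistent fixed point $o$ is reached. If its two halves agree, we have a stable model. Otherwise start with $w=\sigma o$. As long as some lower cover $z$ of $w$ in $X$ has $\kappa(z)\neq o$, replace $w$ by $\kappa(z)$. The result is a minimal reliable element $w$ of $X\setminus\{o\}$.

We claim that $w$ is consistent. Choose $j$ and $t$ such that $w[t]$ is a lower cover of $w$ in $X$, and let $\delta$ be the cover formed by $t$ and $w_j$. By minimality $e(t)=o$, and so $g(t)=w_j$. If $w$ is not consistent, then $w\sqcap\sigma w$ is strictly below $w$. Hence $e'(w_j)=o$ and $\rho_\delta g(w_j)=\rho_\delta(o_j)=t$. By Lemma~\ref{lem:walk}, $\delta$ lies on an odd closed walk, against the hypothesis.

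We can therefore repeat the procedure from $w$, which is strictly more precise than $o$. Each loop, including those that compute $G$ and $\kappa$, follows a chain of length at most $2n|L|$. The loops are nested to a fixed depth, so the time is polynomial. \qed
\end{proof}

\begin{theorem}\label{th:finite}
Let $\F$ be a finite family on a finite lattice. If its cover graph has no odd closed walk, then every program over $\F$ has a stable model, and one can be found in polynomial time. Otherwise, deciding whether a program over $\F$ has a stable model is NP-complete.
\end{theorem}
\begin{proof}
The first statement is Lemma~\ref{lem:algorithm} for the pair $(\bot,\top)$. The decision problem is in NP because $G$ is computable in polynomial time.

Suppose that a cover $(a,b)$ lies on an odd closed walk. Lemma~\ref{lem:walk} gives a term $h$, with one negative occurrence of its variable and with values in $\{a,b\}$, such that $h(a)=b$ and $h(b)=a$. Given an instance of 3-SAT, write
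\[
x\leftarrow h(\bar x),\qquad \bar x\leftarrow h(x),\qquad q_C\leftarrow h(q_C\vee\ell_1\vee\ell_2\vee\ell_3)
\]
for each variable $x$ and each clause $C=\{\ell_1,\ell_2,\ell_3\}$. Naming subterms by new atoms gives a program over $\F$ without positive cycles. Its stable models correspond to the solutions of the displayed rules read as equations. The first two say that $\{x,\bar x\}=\{a,b\}$. The third has the unique solution $q_C=a$ if some $\ell_i$ equals $b$, and no solution otherwise. \qed
\end{proof}

The translations in~\cite{CLM20,Janssen} remove constraints with the help of additional operators. We can now tell when the operators already present are enough.

\begin{definition}
A family $\F$ \emph{eliminates constraints} if for each $c\in L$ there is a program $\mathbb Q_c$ over $\F$, with a distinguished atom $p$ that heads no rule, such that $\mathbb Q_c\cup\{p\leftarrow x\}$ has exactly one stable model for each constant $x\leq c$, and none for any other constant $x$.
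\end{definition}

In that case each constraint $c\leftarrow\mathcal B$ can be replaced by a fresh copy of $\mathbb Q_c\cup\{p\leftarrow\mathcal B\}$. The old atoms do not depend on the new ones, so the stable models before and after the replacement correspond bijectively.

\begin{theorem}\label{th:constraints}
A finite family on a finite lattice eliminates constraints if and only if an odd closed walk can be reached from every vertex of its cover graph.
\end{theorem}
\begin{proof}
Assume the condition on the graph and fix $c$. From each cover $\delta=(c,d)$ there is a walk to a cover $(a,b)$ on an odd closed walk. By going around the latter if necessary, we make the walk negative. It gives a term $k$ with $k(c)=b$ and $k(d)=a$. With $h$ as in the previous proof, write
\[
q_\delta\leftarrow h\bigl(q_\delta\vee k(\rho_\delta(p))\bigr)
\]
and name the subterms. The resulting equations have one solution if $\rho_\delta(p)=c$, and none otherwise. Since $x\leq c$ holds exactly when $\rho_\delta(x)=c$ for all covers $\delta=(c,d)$, these rules form the program $\mathbb Q_c$.

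Conversely, suppose that $\mathbb Q_c$ exists and that no odd closed walk can be reached from a cover $(c,d)$. Let $\theta$ be the congruence of the algebra $(L,\F)$ generated by $(c,d)$. By Mal'cev's description of principal congruences~\cite{BS}, two congruent elements are joined by a sequence of pairs $\{h(c),h(d)\}$, where each $h$ is a composition of sections. If the two elements form a cover $\delta$, then $\rho_\delta$ separates one of these pairs. So every cover collapsed by $\theta$ is reachable from $(c,d)$.

Let $M$ be the stable model of $\mathbb Q_c\cup\{p\leftarrow c\}$. Its coordinatewise $\theta$-class is an interval $[a,b]$ of $L^n$. The maps $G$ for the inputs $c$ and $d$ are given by the same terms, up to that constant. Hence the map for the input $d$ sends $[a,b]$ into itself, and $(a,b)$ is reliable for it. Lemma~\ref{lem:algorithm} now gives a stable model of $\mathbb Q_c\cup\{p\leftarrow d\}$, a contradiction. \qed
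\end{proof}

\section{Stable models on the unit interval}\label{sec:interval}

From now on $L=[0,1]$. Theorem~\ref{th:closed} does not account for the topological criterion, since a closed family containing the \L ukasiewicz t-norm and the standard negation also contains the operator of Example~\ref{ex:saturation}. We need a finer argument, in which covers are replaced by thresholds.

\subsection{The threshold graph}

A \emph{threshold} is a set $(c,1]$ with $0\leq c<1$, called \emph{open}, or a set $[c,1]$ with $0<c\leq1$, called \emph{closed}. We call $c$ its \emph{endpoint}. A threshold \emph{separates} two numbers if it contains exactly one of them. For $u\leq v$, let $\langle u,v\rangle$ be the set of thresholds that separate $u$ and $v$.

The sets $\langle u,v\rangle$ are the base of a topology, that of the split interval. The basic neighbourhoods of $(c,1]$ are the sets $\langle c,c+\varepsilon\rangle$, and those of $[c,1]$ are the sets $\langle c-\varepsilon,c\rangle$. It follows from the Heine--Borel theorem that each $\langle u,v\rangle$ is compact.

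A positive section $g$ \emph{carries} a threshold $\gamma$ to a threshold $\delta$ if $g^{-1}(\delta)=\gamma$. A negative section does so if $g^{-1}(\delta)=[0,1]\setminus\gamma$. Monotonicity gives
\begin{equation}\label{eq:carry}
\delta\text{ separates }g(u)\text{ and }g(v)\iff g\text{ carries some }\gamma\in\langle u,v\rangle\text{ to }\delta.
\end{equation}

\begin{definition}
The \emph{threshold graph} $\Gamma(\P)$ has one copy of the space of thresholds for each atom of $\P$. It has an arc of sign $s$ from $\gamma$ at $p$ to $\delta$ at $q$ if some rule with head $q$ has a section of sign $s$, at the place of $p$, that carries $\gamma$ to $\delta$.

A walk is \emph{regular} if it is positive and its two ends have the same type (open or closed), or if it is negative and they have different types.
\end{definition}

A walk made of regular arcs is regular, and a closed walk is regular exactly when it is not odd. If a section is continuous at the endpoint of $\gamma$, then all the arcs that it produces from $\gamma$ are regular.

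Suppose that $\Gamma(\P)$ has no odd closed walk. Then each strongly connected component $S$ splits into two \emph{parts}, one of which may be empty, such that a walk in $S$ is positive exactly when its ends lie in the same part.

\begin{definition}
A vertex $\delta\in S$ is \emph{turning} if there are $u<v$ such that $\delta$ is $(u,1]$ or $[v,1]$, and the other vertices of $S$ in $\langle u,v\rangle$, at the same atom, form a non-empty subset of the part that does not contain $\delta$.
\end{definition}

\begin{definition}
A program has \emph{conjunctive recursion} if the operator $f$ of each rule satisfies $f(x)\leq x_i$ for every positive place $i$ whose arc lies on a cycle of the positive dependency graph.
\end{definition}

This class contains the normal residuated programs of~\cite{MO} and all programs without positive cycles. Recursion through negative places is not restricted.

\begin{theorem}\label{th:interval}
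Let $\P$ be a program on $[0,1]$ such that
\begin{itemize}
\item[(i)] $\Gamma(\P)$ has no odd closed walk, and
\item[(ii)] every walk between two turning vertices of the same strongly connected component is regular.
\end{itemize}
Then $T(M,M)=M$ has a solution. If $\P$ also has conjunctive recursion, then it has a stable model.
\end{theorem}

Both known criteria are special cases. If the operators are continuous, all walks are regular, so (i) and (ii) hold. If the usual signed dependency graph on the atoms has no odd cycle, then every walk between two vertices at the same atom is positive, so (i) holds and there are no turning vertices. More generally than in the continuous case, (i) and (ii) hold whenever every arc on a closed walk is regular.

In view of Theorem~\ref{th:finite}, one might expect (i) to be enough. It is not.

\begin{example}\label{ex:turning}
Consider the order-preserving operator
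\[
f(x,y)=\begin{cases}\min\{x^2,1/2\}&\text{if }y=0,\\ \sqrt{x}&\text{if }0<y<1,\\ \max\{\sqrt{x},1/2\}&\text{if }y=1,\end{cases}
\]
and the following program, in which all places are negative:
\[
p'\leftarrow1-p,\quad q'\leftarrow1-q,\quad p\leftarrow f(1-p',1-q'),\quad q\leftarrow f(1-q',1-p).
\]
A stable model solves $p=f(p,q)$ and $q=f(q,1-p)$. The equation $x=f(x,y)$ forces $x\in\{0,1\}$, and it forces $x=y$ when $y\in\{0,1\}$. Thus $p=q=1-p$ with $p\in\{0,1\}$, which is impossible.

To check (i), we may work with the two equations, since $p'$ and $q'$ only subdivide arcs. Call $(0,1]$ and $\{1\}$ the \emph{extreme} thresholds. An arc from a non-extreme vertex is positive and ends at a non-extreme vertex. The arcs between extreme vertices are positive loops and the cycle
\[
(q,\{1\})\xrightarrow{+}(p,(0,1])\xrightarrow{-}(q,(0,1])\xrightarrow{+}(p,\{1\})\xrightarrow{-}(q,\{1\}).
\]
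So (i) holds. The four vertices are turning and the four arcs are not regular, so (ii) fails. \qed
\end{example}

\subsection{Trapping boxes}

We deduce Theorem~\ref{th:interval} from a statement about equations. A \emph{system} consists of one equation $x_q=f_q(x_{p_1},\dots,x_{p_k})$ for each atom $q$, where $f_q$ is an operator and the atoms $p_1,\dots,p_k$, which depend on $q$, may repeat. We abbreviate it as $x=F(x)$. The system is \emph{controlled} by $\Gamma=\Gamma(\P)$ if, whenever a section of $f_q$ of sign $s$ at a place of $p$ carries $\gamma$ to $\delta$, there is a walk of sign $s$ in $\Gamma$ from $\gamma$ at $p$ to $\delta$ at $q$.

\begin{theorem}\label{th:fixed}
A system controlled by a threshold graph that satisfies (i) and (ii) has a solution.
\end{theorem}

Kakutani's theorem gives solutions once the jumps of $F$ have been filled in. The idea of the proof is to take a smallest box that retains its approximate solutions, and to show that it is a point.

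A \emph{box} is a product $C=\prod_pC_p$ of non-empty intervals, not necessarily closed. We write $f_q(C)$ for $f_q(C_{p_1}\times\dots\times C_{p_k})$, and call $C$ \emph{invariant} if $f_q(C)\subseteq C_q$ for all $q$. For an invariant $C$ and a point $x$ of its closure $\overline C$, put $C_x^\varepsilon=\{y\in C\mid\|y-x\|_\infty<\varepsilon\}$ and
\[
\Phi_C(x)=\prod_q\ \bigcap_{\varepsilon>0}\bigl[\inf f_q(C^\varepsilon_x),\ \sup f_q(C^\varepsilon_x)\bigr].
\]
The values of $\Phi_C$ are non-empty closed boxes in $\overline C$. Its graph is closed, because $C_y^{\varepsilon/2}\subseteq C_x^\varepsilon$ for $y$ near $x$. A correspondence with closed graph and non-empty convex values on a compact convex set has a fixed point~\cite{Kakutani}. Hence
\[
K(C)=\{x\in\overline C\mid x\in\Phi_C(x)\}
\]
is non-empty and compact. Clearly $K(C')\subseteq K(C)$ for invariant $C'\subseteq C$.

\begin{definition}
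An invariant box $C$ is \emph{trapping} if $K(C)\subseteq C$.
\end{definition}

Let $\Theta(C)$ be the set of vertices that, at their atom $p$, separate two points of $C_p$. For a vertex $\gamma$ and a sign $s$, let $R^s(\gamma)$ be the interior of the set of vertices reached from $\gamma$ by walks of sign $s$. Put $R(\gamma)=R^+(\gamma)\cup R^-(\gamma)$. By~\eqref{eq:carry}, a section carries a basic open set onto a basic open set. Therefore no arc leaves $R(\gamma)$.

\begin{lemma}\label{lem:jump}
Let $C$ be trapping for a system controlled by $\Gamma$, and let $x\in K(C)$. Every threshold $\delta$ at $q$ that separates $x_q$ and $F(x)_q$ belongs to $R(\gamma)$ for some $\gamma\in\Theta(C)$.
\end{lemma}
\begin{proof}
Assume $F(x)_q<x_q$; the other case is symmetric. Call a place of $f_q$ \emph{movable} if its entry $x_p$ can be shifted inside $C_p$ in the direction given by the sign of the place. Each movable place $i$ determines a vertex $\gamma_i\in\Theta(C)$, which separates $x_p$ from all its shifts.

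For a set $I$ of movable places and a small $\varepsilon>0$, let $\varphi_I(\varepsilon)$ be the value of $f_q$ when the entries in $I$ are shifted by $\varepsilon$. Put $m_I=\inf_\varepsilon\varphi_I(\varepsilon)$. Then $m_\varnothing=F(x)_q$. Since $x\in\Phi_C(x)$, we have $m_I\geq x_q$ when $I$ contains all movable places.

For $i\in I$, consider the section at $i$ in which the entries in $I\setminus\{i\}$ are shifted by $\varepsilon$. It carries $\gamma_i$ to every threshold that contains all the values of $\varphi_I$ and does not contain $\varphi_{I\setminus\{i\}}(\varepsilon)$. All the arcs so obtained have the sign of $i$.

If $\delta=[c,1]$, choose $I$ minimal with $m_I\geq c$, and $i\in I$. For some $\varepsilon$ we have $u=\varphi_{I\setminus\{i\}}(\varepsilon)<c$. Then $\gamma_i$ is carried to every member of the neighbourhood $\langle u,c\rangle$ of $\delta$.

If $\delta=(c,1]$, choose $I$ minimal with $m_I>c$. Then choose $I'\subseteq I$ minimal such that all values of $\varphi_{I'}$ exceed $c$, and take $i\in I'$. Using $I'$, we see that $\gamma_i$ is carried to $\delta$. Using $I$ and $m_{I\setminus\{i\}}\leq c$, we see that $\gamma_i$ is carried to every member of $\langle u,m_I\rangle$ whenever $c<u<m_I$. These thresholds, together with $\delta$, form the neighbourhood $\langle c,m_I\rangle$. \qed
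\end{proof}

Now let $S$ be a strongly connected component of a graph satisfying (i) and (ii). By (ii), two turning vertices of $S$ lie in the same part exactly when they have the same type. We can therefore name the parts $S^+$ and $S^-$ so that
\begin{equation}\label{eq:naming}
\text{turning vertices in $S^+$ are closed, and those in $S^-$ are open.}
\end{equation}
For two values $u,v$ of an atom, write $u\sq v$ if, at that atom, every threshold in $S^+$ containing $u$ contains $v$, and every threshold in $S^-$ containing $v$ contains $u$. This is a quasi-order. It is \emph{convex}: if $u\sq v$ and $t$ lies between $u$ and $v$, then $u\sq t\sq v$. We extend it coordinatewise. The \emph{classes} of the associated equivalence are boxes, and they are partially ordered by $\sq$.

\begin{lemma}\label{lem:zigzag}
Let $B$ be a closed box, invariant for a system whose operators preserve $\sq$ on $B$. Suppose that each side of $B$ is divided into finitely many consecutive closed intervals whose endpoints are $\sq$-comparable. Then some class of $B$ is trapping.
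\end{lemma}
\begin{proof}
Call the given intervals \emph{pieces}. Let $Q$ be the poset of classes of $B$. The map $F$ induces an order-preserving self-map of $Q$, also written $F$.

\emph{Step 1: $F$ fixes a class.} Every non-empty chain in $Q$ has a supremum. It suffices to check this in one coordinate, for a chain with no greatest element. A cofinal subchain has representatives in a single piece. Assume that $\leq$ implies $\sq$ on that piece, the other case being symmetric. The real supremum $s$ of the representatives is an upper bound. Let $w$ be another one. If $w<s$, take representatives $y\sqsubset y'$ with $w<y<y'$. Then $y'\sq w$ gives $y'\sq y$ by convexity, which is false. So $w\geq s$, and convexity gives $s\sq w$. Infima of chains exist in the same way.

By Zorn's lemma, an order-preserving self-map of $Q$ therefore has a fixed point as soon as some element is comparable with its image~\cite{AB}. We now use the retraction argument of Rival~\cite{Rival}, by induction on the number of non-degenerate pieces. If there is none, $Q$ is a point. Otherwise, collapse the last piece of one side to its left endpoint. This is an order-preserving retraction $r$, and $r(E)$ is comparable with $E$ for every $E$. By induction, $rF(E)=E$ for some $E$. Then $E$ is comparable with $F(E)$, and so $F$ has a fixed point.

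\emph{Step 2: exits.} An \emph{exit} of a side $E_p$ of a class is an endpoint $e$ of $E_p$ that does not belong to it. Some piece contains both $e$ and a point of $E_p$. So either $e\sqsubset E_p$, and we call $e$ a \emph{lower} exit, or $E_p\sqsubset e$, and we call it an \emph{upper} exit. These words refer to $\sq$, not to the real order. We claim that
\begin{equation}\label{eq:exit}
\text{if $e$ is a lower exit of $E_p$ and $u\sqsubset E_p$, then $u\sq e$.}
\end{equation}
If $u$ lies on the same side of $E_p$ as $e$, this is convexity. Suppose that it lies on the other side. If $e=\sup E_p$, then $[e,1]\in S^-$, while the other vertices of $S$ in $\langle u,e\rangle$ form a non-empty subset of $S^+$. So $[e,1]$ is a closed turning vertex in $S^-$. If $e=\inf E_p$, then in the same way $(e,1]$ is an open turning vertex in $S^+$. Both cases contradict~\eqref{eq:naming}.

\emph{Step 3: the choice of a class.} A \emph{descent} of $D\in Q$ is a class $D'$ obtained by replacing one or more sides $D_p$ by the class of a lower exit, in such a way that $F(D')_p\sq D'_p$ for each replaced side. We have
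\begin{equation}\label{eq:descent}
\text{if $E\sq D$, $E$ has no descent and $D'$ is a descent of $D$, then $E\sq D'$.}
\end{equation}
Indeed, let $E'$ be obtained from $E$ by making the same replacements at those $p$ for which $E_p=D_p$. By~\eqref{eq:exit}, $E'\sq D'$. If $E'\neq E$, then $E'$ is a descent of $E$, since $F$ preserves the order. Hence $E=E'\sq D'$.

Let $Y$ be the set of classes $E$ that satisfy $E\sq F(E)$ and have no descent. By Step~1 and Zorn's lemma, there is a minimal class $E$ with $F(E)\sq E$. It is fixed by $F$. A descent $E'$ of it would satisfy $F(E')\sq E'$, against minimality. Thus $Y\neq\varnothing$.

The supremum of a non-empty chain in $Y$ belongs to $Y$, because by~\eqref{eq:descent} a descent of it would be a smaller upper bound. Also $F(Y)\subseteq Y$. Indeed, if $E\in Y$ and $D'$ is a descent of $F(E)$, then~\eqref{eq:descent} gives $F(E)\sq F(D')$, which fails at a replaced side. So $Y$ has a maximal element $E$, and $F(E)=E$. In particular, the box $E$ is invariant.

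\emph{Step 4: $E$ is trapping.} Suppose that $x\in K(E)\setminus E$. Each $x_p$ belongs to $E_p$ or is an exit of it.

Assume first that some $x_p$ is an upper exit. Let $D$ be obtained from $E$ by replacing $E_p$ by the class of $x_p$ for every such $p$. We show that $D\sq F(D)$. Since $E=F(E)\sq F(D)$, only a replaced side $q$ needs checking. Say $x_q=\sup E_q$, so that $[x_q,1]\in S^+$; the other case is symmetric. For small $\varepsilon$, the closure $N$ of $E_x^\varepsilon$ has sides $N_p\subseteq E_p\cup\{x_p\}$. The maximum of $f_q(N)$ is attained at a tuple of endpoints, and it is at least $x_q$ because $x\in\Phi_E(x)$. Each entry of that tuple is $\sq$ the corresponding side of $D$. Hence $F(D)_q\subseteq[x_q,1]$. As $E_q\sq F(D)_q$, convexity gives $D_q\sq F(D)_q$.

Moreover, $D$ has no descent $D'$. Otherwise, at a side $p$ replaced in $D'$,~\eqref{eq:descent} gives $E_p\sq D'_p\sqsubset D_p$. Thus $x_p$ is an upper exit of $E_p$, and $D_p$ is its class. The endpoint of $D_p$ next to $E_p$ is $x_p$, which belongs to $D_p$. So $D_p$ lies between $E_p$ and $D'_p$, and convexity gives $D_p\sq D_p'$, which is false. We conclude that $D\in Y$, against the maximality of $E$.

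So all the exits among the $x_p$ are lower. Let $D$ be the class of $x$. The argument that gave $D\sq F(D)$ above, with $\sq$ reversed, now gives $F(D)\sq D$. Then $D$ is a descent of $E$, a contradiction. \qed
\end{proof}

\subsection{Proofs of Theorems~\ref{th:fixed} and~\ref{th:interval}}

We begin with Theorem~\ref{th:fixed}.

\begin{proof}
The cube is trapping. For a chain of trapping boxes $C^\lambda$, the compact sets $K(C^\lambda)$ have a common point. So $\bigcap_\lambda C^\lambda$ is a non-empty invariant box, and it is trapping because $K$ is monotone. By Zorn's lemma there is a minimal trapping box $C$. If $C$ is a point, it is a solution. Suppose that it is not, so that $\Theta(C)\neq\varnothing$.

Let $W$ be a set of vertices that no arc leaves. Call two points of $C$ \emph{$W$-equivalent} if every threshold that separates them in some coordinate belongs to $W$. The equivalence classes are boxes. By~\eqref{eq:carry} and control, the operators $f_q$ preserve this relation in each place. Hence the $W$-class of $x$ is invariant whenever it contains $F(x)$.

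\emph{Step 1: the sets $R(\gamma)$ with $\gamma\in\Theta(C)$ cover $\Theta(C)$.} Let $W$ be their union. By Lemma~\ref{lem:jump}, every $W$-class that meets $K(C)$ is invariant. We find such a class $E$ with $K(C)\cap\overline E\subseteq E$.

Consider first a non-empty compact set $K$ inside a real interval that is partitioned into intervals. Let $Z$ be the set of those $t\in K$ whose class $I$ satisfies $\inf I\notin K\setminus I$. Then $\min K\in Z$. Also $s=\sup Z$ belongs to $Z$, since otherwise its class would extend to the left of $s$ and so would meet $Z$. Let $I$ be the class of $s$. If $\sup I\in K\setminus I$, then $\sup I$ is the least point of its own class, and so it is a point of $Z$ greater than $s$. Therefore $K\cap\overline I\subseteq I$.

Apply this to the first projection of $K(C)$. The points of $K(C)$ whose first coordinate lies in the chosen class form a non-empty compact set, to which we apply the same argument in the second coordinate, and so on. This gives $E$. Since $K(E)\subseteq K(C)\cap\overline E$, the box $E$ is trapping. Thus $E=C$, which means $\Theta(C)\subseteq W$.

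\emph{Step 2: finitely many of these sets suffice.} Fix $x\in K(C)$ and a closed box $B\subseteq C$ containing $K(C)$ and $F(x)$. As $\Theta(B)$ is compact, it is contained in $W=\bigcup_{\gamma\in A}R(\gamma)$ for a finite $A\subseteq\Theta(C)$. The $W$-class of $x$ contains $B$, so it is invariant and trapping. Again $\Theta(C)\subseteq W$.

Choose $A$ minimal with this last property, fix $\gamma\in A$, and let $S$ be the strongly connected component of $\gamma$. No other $\gamma'\in A$ reaches $\gamma$, since this would give $R(\gamma)\subseteq R(\gamma')$. This has two consequences for the quasi-order $\sq$ defined by $S$.

First, a vertex of $\Theta(C)$ that reaches $S$ lies in $R(\gamma)$, and hence in $S$. Let $g$ be a section of some $f_q$, and let $u\sq v$ belong to the relevant side of $C$. If $\delta\in S$ separates $g(u)$ and $g(v)$, then $g$ carries to $\delta$ a threshold that separates $u$ and $v$. That threshold belongs to $S$, and it lies in the same part as $\delta$ exactly when $g$ is positive. It follows that $g(u)\sq g(v)$. So the operators preserve $\sq$ on $C$.

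Second, each of the open sets $R^s(\gamma')$, with $\gamma'\in A$, meets at most one part of $S$. These sets cover $\Theta(C)$. By compactness, each closed subinterval of a side of $C$ can be divided into finitely many intervals with $\sq$-comparable endpoints.

\emph{Step 3: a smaller trapping box.} Write $C$ as an increasing union of closed boxes $B^k$, where $B^k_p$ contains the endpoints of $C_p$ that belong to $C_p$. Let $r_k$ be the coordinatewise nearest-point map onto $B^k$. It preserves $\sq$, and $r_k$ converges to the identity uniformly on $\overline C$. Lemma~\ref{lem:zigzag} applies to the system $r_kF$ on $B^k$. Writing $K_k$ for the operation $K$ of that system, we obtain an invariant class $E^k$ of $B^k$ with $K_k(E^k)\subseteq E^k$.

Choose $y^k\in K_k(E^k)$. Then $y^k\in r_k(\Phi_C(y^k))$. Since $\Phi_C$ has a closed graph, every cluster point of $(y^k)$ belongs to $K(C)\subseteq C$. Fix $j$ such that $B^j$ is a neighbourhood of $K(C)$ in $C$. Each set $f_q(B^j)$ has a least and a greatest element, both in $C_q$. So there is $k\geq j$ such that $y^k\in B^j$ and $f_q(B^j)\subseteq B^k_q$ for all $q$. For this $k$, the operators of the two systems agree on $B^j$.

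Let $E$ be the class of $C$ that contains $E^k$. It is invariant, because it contains both $y^k$ and $F(y^k)=r_kF(y^k)$. If $x\in K(E)$, then $x\in K(C)$, so $E_x^\varepsilon\subseteq B^j$ for small $\varepsilon$. Hence $E_x^\varepsilon=(E^k)_x^\varepsilon$ and $x\in K_k(E^k)\subseteq E$. Thus $E$ is trapping. But $E\neq C$, since $\gamma\in S\cap\Theta(C)$. This contradicts the minimality of $C$. \qed
\end{proof}

We can now prove Theorem~\ref{th:interval}.

\begin{proof}
Write $T(x,x)_q$ as a maximum of bodies, with a separate place for each occurrence of an atom. A map $t\mapsto\max\{t,c\}$ can carry a threshold only to itself. So this system is controlled by $\Gamma(\P)$, and Theorem~\ref{th:fixed} gives the first statement.

Assume now that $\P$ has conjunctive recursion. Fix $y$, and put $x^0=0$ and $x^{k+1}=T(x^k,y)$. We claim that $x^{n+1}=x^n$, and so $G(y)=x^n$. If an atom increases at step $k+1\geq2$, then the rule that gives its new value has, in a positive place, an atom that increased at step $k$. If $x^{n+1}\neq x^n$, we thus obtain a walk $p_1,\dots,p_{n+1}$ in the positive dependency graph such that $p_k$ increases at step $k$. Two of its atoms coincide, say $p_i=p_j=p$ with $i<j$. The arcs between them lie on cycles, so conjunctive recursion gives $x^j_p\leq x^i_p$. This contradicts $x^i_p\leq x^{j-1}_p<x^j_p$.

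Consequently, each component of $G$ is a term built from constants, $\max$ and the operators of the rules. Give each occurrence of an atom in this term its own place. Every section is then a composition of sections of rules and of $\max$, following the dependencies of $\P$. If a composition carries $\gamma$ to $\delta$, taking preimages of $\delta$ one factor at a time gives a walk of the same sign. Hence the system $y=G(y)$ is controlled by $\Gamma(\P)$, and it has a solution. \qed
\end{proof}

\section{Operators compatible with an Archimedean t-norm}\label{sec:arch}

We finally ask which operators can be added to the usual fuzzy connectives without losing the existence of stable models. The graph $\Gamma(\F)$ of a family has the thresholds as vertices, and its arcs are given by all sections of members of $\F$.

\begin{theorem}\label{th:arch}
Let $\F$ be a family on $[0,1]$ that contains the negation $1-x$ and a continuous Archimedean t-norm. The following statements are equivalent.
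\begin{enumerate}
\item Every program over $\F$ with conjunctive recursion has a stable model.
\item $\Gamma(\F)$ has no odd closed walk.
\item At least one of the following holds:
\begin{itemize}
\item[(a)] every member of $\F$ is continuous;
\item[(b)] every non-constant section of every member of $\F$ is continuous on $(0,1)$ and maps $(0,1)$ into $(0,1)$.
\end{itemize}
\end{enumerate}
\end{theorem}
\begin{proof}
$(1)\Rightarrow(2)$. Let $g_1,\dots,g_k$ be the sections along an odd closed walk that starts at $\gamma$. Write the rules $p_i\leftarrow g_i(p_{i-1})$, with $p_k=p_0$, and supply the fixed arguments by facts. This program has no positive cycle. A solution of its equations would satisfy $p_0\in\gamma$ if and only if $p_0\notin\gamma$.

$(2)\Rightarrow(3)$. For $0<d<c<1$, some section of the t-norm maps $c$ to $d$ and is strictly increasing near $c$. Together with the negation, this shows that there is a regular walk from any non-extreme threshold to any other. The negation also joins the two extreme thresholds by regular arcs in both directions. By (2), all arcs between extreme thresholds are therefore regular.

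Suppose that (a) fails. A map that is monotone and continuous in each argument is continuous, so some section has a jump. Consider any jump of any section, at a point $c$. The section carries a threshold $\gamma$ with endpoint $c$ to all members of some $\langle u,v\rangle$ with $u<v$. This set contains non-extreme thresholds of both types. So $\gamma$ reaches every non-extreme threshold with both signs, and by (2) no non-extreme threshold reaches $\gamma$. It follows that $c\in\{0,1\}$, and that no arc goes from a non-extreme threshold to an extreme one.

Let $g$ be a non-constant section with $g(t)=0$ for some $t\in(0,1)$. Then $g$ carries some threshold to $(0,1]$. If $g$ is positive, that threshold does not contain $t$; if $g$ is negative, it does. In both cases it is non-extreme or the arc is not regular, which is impossible. The value $1$ is excluded in the same way. This proves (b).

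$(3)\Rightarrow(1)$. In case (a) all arcs are regular. In case (b), the arcs that start at a non-extreme threshold are regular. The arcs that end at an extreme threshold are regular too, and they start at an extreme threshold. The remaining arcs go from extreme to non-extreme thresholds, so they lie on no closed walk. In both cases, for every program $\P$ over $\F$, all arcs on closed walks of $\Gamma(\P)$ are regular, and Theorem~\ref{th:interval} applies. \qed
\end{proof}

\begin{example}
The \L ukasiewicz t-norm violates (b). So, in the presence of this t-norm and the standard negation, continuity is necessary: adding any discontinuous operator produces a program without stable models.

The product satisfies (b). So do the probabilistic sum, the weighted arithmetic means, and the discontinuous hedge given by $h(0)=0$ and $h(x)=(1+x)/2$ for $x>0$. Every program with conjunctive recursion over these operators and the standard negation has a stable model, even if $h$ occurs on cycles through an odd number of negations. On the other hand, the G\"odel negation and the nilpotent minimum cannot be added. \qed
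\end{example}

The restriction on recursion can be removed, at the price of testing more operators. A \emph{module} is a program with designated \emph{input} atoms that head no rule, such that every negative place holds an input and each input occurs with only one sign. The value of any other atom in the least model is an operator of the inputs. Let $\F^*\supseteq\F$ be the family of operators obtained in this way from modules over $\F$.

\begin{corollary}
Let $\F$ contain the negation $1-x$ and a continuous Archimedean t-norm. Every program over $\F$ has a stable model if and only if $\F^*$ satisfies (a) or (b).
\end{corollary}
\begin{proof}
For a program over $\F$, the components of $G$ belong to $\F^*$. The rules $p\leftarrow G(1,\dots,n)_p$, in which all atoms occupy negative places, have the same stable models as the program. So sufficiency follows from Theorem~\ref{th:arch} for $\F^*$.

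If $\F^*$ satisfies neither condition, the proof of that theorem gives a program over $\F^*$ whose equations have no solution. Replace each of its operators by a fresh copy of a module that computes it. In a stable model of the resulting program over $\F$, each copy takes its least model for the given inputs, since otherwise the reduct would have a smaller model. Such a stable model would therefore solve the original equations. \qed
\end{proof}

\section{Conclusions and future work}\label{sec:conclusion}

We have given existence conditions for stable models that do not require continuity, as asked in~\cite{CLM20}. They are necessary and sufficient for closed families on any complete lattice and for finite families on a finite lattice. They are also necessary and sufficient for families on $[0,1]$ containing the standard negation and a continuous Archimedean t-norm, where the condition concerns the operators themselves if recursion is conjunctive, and the operators computed by modules otherwise. In each of these cases, the only obstruction is a unary order-reversing map without fixed points that can be built from the family.

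Example~\ref{ex:turning} shows that individual programs on $[0,1]$ have a further obstruction. Condition (ii) of Theorem~\ref{th:interval} excludes it, but we have proved only its sufficiency together with (i). An exact criterion for arbitrary families on $[0,1]$ remains open. So does an extension of Theorem~\ref{th:interval} to infinite lattices that are not chains, and an extension of Theorem~\ref{th:constraints} to infinite lattices.

\end{document}
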